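\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Sharp Worst-Case Rates for the Distributed Fixed Point Method on
Positive Definite and Diagonally Dominant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

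\begin{abstract}
In the distributed fixed point method DFIX, each of $n$ agents holds one equation of a linear system. The original convergence theorem requires an iterative matrix with $\|M\|_\infty<1$ and gives an iteration count exponential in the network diameter. We show that the worst-case rate is governed by the maximal hitting time $H$ of the random walk defined by the consensus weights. For every symmetric positive definite system with diagonally scaled condition number $\kappa$, and every fixed, strongly connected directed network, the Jacobi version of DFIX halves the error, in an energy norm, within $O(\kappa^2H\log^2n)$ iterations. This becomes $O(\kappa H\log n)$ with relaxation parameters tuned to the network, and $O(\kappa H)$ without tuning if the weights are reversible. The first two orders are attained on directed cycles for $2\le\kappa\le\sqrt n$, and the third on every reversible network for $\kappa\ge2$. Under the original hypothesis $\|M\|_\infty\le\mu<1$ we obtain the convergence factor $1-(1-\mu)/H$, also for time-varying networks with bounded hitting times. On every fixed network some such $M$ has factor at least $\mu^{2/H}$.
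\end{abstract}

\section{Introduction}
We study the distributed solution of
\begin{equation}\label{ls}
Ay=b,
\end{equation}
with $A=[a_{ij}]\in\R^{n\times n}$ nonsingular, $b\in\R^n$ and $n\ge2$. The $i$-th equation is known only to node $i$ of a directed network, and every node has to compute the whole solution $y^*$ by exchanging messages with its neighbours. Positive definite systems are of particular interest. In Simple Kriging, for instance, $A$ is a covariance matrix, which need not be diagonally dominant.

Besides projection methods such as \cite{liu}, one can use the method DFIX of Jakoveti\'c, Kreji\'c, Krklec Jerinki\'c, Malaspina and Micheletti \cite{dfix}. The system is written as $y=My+d$. Each node applies its own row of this map to its estimate of $y^*$, and the estimates are then averaged with a row stochastic matrix $W$. The main theorem of \cite{dfix} assumes $\|M\|_\infty=\mu<1$. Its proof shows that the error is multiplied by at most $1-w_{\min}^\delta(1-\mu)$ every $\delta$ iterations, where $\delta$ is the diameter and $w_{\min}$ the smallest positive weight. Halving the error is thus guaranteed after $O(\delta w_{\min}^{-\delta}/(1-\mu))$ iterations.

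Several other results apply to DFIX or to closely related schemes. For positive definite $A$ the local Jacobi updates are paracontractions in the energy norm, so convergence, without a rate, follows from the theorem of Fullmer and Morse \cite{fm}. Li and Xie \cite{lx} study distributed fixed point algorithms for nonexpansive operators. For affine unconstrained problems, the Nash equilibrium algorithm of Bianchi and Grammatico \cite{bg} is DFIX with small relaxation parameters scaled by the Perron vector of $W$. Their analysis does not need symmetry of $A$. For positive definite $A$ with condition number $\kappa$, and doubly stochastic $W$ with second singular value $\sigma$, it yields $O(n^2\kappa^2/(1-\sigma))$ iterations per halving.

A DFIX iterate is an average of coordinate descent iterates over the paths of a Markov chain, so sequential methods are also relevant. Coordinate descent along a Markov chain is analysed in \cite{ssxy}, with an iteration bound quadratic in the mixing time, and hitting times appear in the bounds of \cite{even} for Markovian stochastic gradient methods. The closest work in technique is that of Oswald \cite{oswald}, see also \cite{oz}. He proved that cyclic SOR with a suitable relaxation parameter needs $O(\kappa\log n)$ sweeps, and that this is sharp. The logarithm comes from the norm of triangular truncation \cite{kp}.

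In this paper we obtain sharp estimates of this kind for DFIX on arbitrary fixed strongly connected networks. Let $H$ be the maximal hitting time of the chain with transition matrix $W$. Let $A$ be symmetric positive definite, scaled to have unit diagonal, with condition number $\kappa$. The number of iterations that halves the error has the following order (Theorem~\ref{main} and Section~5).
\begin{center}
\begin{tabular}{llll}
\hline
weights & iterative matrix & iterations & attained on\\
\hline
arbitrary & Jacobi & $\kappa^2H\log^2n$ & directed cycles, $2\le\kappa\le\sqrt n$\\
arbitrary & tuned relaxation & $\kappa H\log n$ & directed cycles, $2\le\kappa\le\sqrt n$\\
reversible & Jacobi & $\kappa H$ & every such network, $\kappa\ge2$\\
\hline
\end{tabular}
\end{center}
The first and third lines require no knowledge of the network or of the spectrum, and they hold even if the centralized Jacobi method diverges. For doubly stochastic weights $H\le 2n/(1-\sigma)$, so the second line improves the bound derived from \cite{bg} by a factor of order at least $n\kappa/\log n$. The main tool is Lemma~\ref{mult}, which extends the logarithmic bound for triangular truncation to the first passage matrices of any finite irreducible Markov chain.

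Under the hypothesis of \cite{dfix} we replace $\delta w_{\min}^{-\delta}$ by $H$ (Theorem~\ref{tv}). The latter is never larger and can be exponentially smaller: on the directed cycle with weights $1/2$ the two quantities are $(n-1)2^{n-1}$ and $2(n-1)$. On every fixed network the resulting exponent is optimal up to a factor that tends to $2$ as $\mu\to1$. All our lower bounds concern DFIX, not arbitrary distributed algorithms.

Section 2 describes the network model and the facts on hitting times that we use. Section 3 recalls DFIX and proves the main theorem. Section 4 treats the case $\|M\|_\infty<1$, allowing the network to vary. The matching examples are in Section 5, and Section 6 concludes.

\section{Preliminaries}
The computational environment is that of \cite{dfix}.

\medskip
\noindent{\bf Assumption A1.} The communication graph on the nodes $1,\dots,n$ is directed and strongly connected, and each node has a self-loop.

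\medskip
\noindent{\bf Assumption A2.} The matrix $W=[w_{ij}]$ is row stochastic, and $w_{ij}>0$ exactly when $j$ can send information to $i$.

\medskip
Let $(Z_t)_{t\ge0}$ be the Markov chain with transition matrix $W$, and $\pi$ its stationary distribution. We write $\Pb_i,\Ex_i$ when $Z_0=i$. The weights are \emph{reversible} if $\pi_iw_{ij}=\pi_jw_{ji}$ for all $i,j$. This holds for symmetric weights, such as the Metropolis weights used in \cite{dfix}. Let $T_j$ and $T_j^+$ be the first times $t\ge0$ and $t\ge1$, respectively, with $Z_t=j$. For a set $S$ of nodes let $T_S=\min_{j\in S}T_j$, with $T_\emptyset=\infty$.

\begin{definition}
We put $h_{ij}=\Ex_iT_j^+$ and call $H=\max_{i,j}h_{ij}$ the \emph{maximal hitting time}. We also put $\ell=1+\log_2n\ge2$.
\end{definition}

Every finite irreducible chain satisfies \cite[Chapter 2]{af}
\begin{equation}\label{kac}
\pi_j=\frac1{h_{jj}}\ge\frac1H,\qquad
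\Pb_j(T_o<T_j^+)=\frac1{\pi_j(h_{jo}+h_{oj})}\quad(j\ne o).
\end{equation}

\begin{remark}\label{Hbound}
From any node the chain visits $j$ in the next $\delta$ steps with probability at least $w_{\min}^\delta$, so $H\le\delta w_{\min}^{-\delta}$. If $W$ is doubly stochastic, then $h_{jj}=n$ and $h_{ij}=n\sum_{t\ge0}\big((W^t)_{jj}-(W^t)_{ij}\big)$ for $i\ne j$ \cite[Chapter 2]{af}. The $t$-th term is at most $\sqrt2\sigma^t$, so $H\le2n/(1-\sigma)$.
\end{remark}

We write $|\cdot|$ for the Euclidean norm, $\one_j$ for the $j$-th unit vector, $\rho$ for the spectral radius and $\circ$ for the entrywise product. For complex functions on the nodes, $\langle\psi,\psi'\rangle_\pi=\sum_i\pi_i\overline{\psi(i)}\psi'(i)$, with norm $\|\cdot\|_\pi$.

For $z\in\Cx$ with $|z|\le1$ and a node $o$, define $L=I-zW$ and
\[
F_{ij}=\Ex_i z^{T_j},\qquad
B^o_{ij}=\Ex_i[z^{T_j};\,T_j<T_o],\qquad
G^o_{ij}=\Ex_i\sum_{0\le t<T_o}z^t1_{\{Z_t=j\}} .
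\]
Row and column $o$ of $G^o$ vanish, and the rest of $G^o$ is the inverse of the corresponding submatrix of $L$. The column $F_{\cdot o}$ equals $1$ at $o$, and $LF_{\cdot o}$ vanishes outside $o$. Hence every function $\psi$ satisfies
\begin{equation}\label{rep}
\psi=\psi(o)F_{\cdot o}+G^oL\psi .
\end{equation}
By \eqref{kac}, the expected number of visits to $j$ before $T_o$ is at most $2H\pi_j$. Together with the strong Markov property this gives
\begin{equation}\label{green}
G^o_{ij}=B^o_{ij}G^o_{jj},\qquad |G^o_{ij}|\le2H\pi_j,\qquad
|(G^o\psi)(i)|\le2H\|\psi\|_\pi .
\end{equation}
For $|z|=1$ let $\cQ(\psi)=\re\langle\psi,L\psi\rangle_\pi$. Expanding the squares shows that
\begin{equation}\label{Q}
2\cQ(\psi)=\sum_{i,s}\pi_iw_{is}|\psi(i)-z\psi(s)|^2
=\|\psi\|_\pi^2-\|W\psi\|_\pi^2+\|L\psi\|_\pi^2 .
\end{equation}
In particular, $\cQ^{1/2}$ is a seminorm.

\section{DFIX method}
Let $y^*=My^*+d$, and suppose that node $i$ knows the row $M_i$ and the entry $d_i$. Its estimate of $y^*$ at iteration $k$ is $x_i^k\in\R^n$.

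\medskip
\noindent{\bf Algorithm DFIX} \cite{dfix}
\begin{itemize}
\item[Step 0] Every node $i$ picks an arbitrary $x_i^0$.
\item[Step 1] Node $i$ obtains $\hat x_i^{k+1}$ from $x_i^k$ by replacing the $i$-th component with $M_ix_i^k+d_i$.
\item[Step 2] Node $i$ sets $x_i^{k+1}=\sum_jw_{ij}\hat x_j^{k+1}$, and Step 1 is repeated.
\end{itemize}

Let $\widehat M_i$ be the identity matrix with its $i$-th row replaced by $M_i$, and let $\cM=\diag(\widehat M_1,\dots,\widehat M_n)$. The local errors $e_i^k=x_i^k-y^*$ are the blocks of a vector $E^k\in\R^{n^2}$, and
\[
E^{k+1}=\cT E^k,\qquad \cT=(W\otimes I)\cM .
\]

\begin{remark}\label{scale}
Multiplying all local errors by a nonsingular diagonal matrix $D$ gives the error recursion for $DMD^{-1}$.
\end{remark}

In this section we use Jacobi relaxation, with a parameter that may depend on the node.

\medskip
\noindent{\bf Assumption A3.} The matrix $A$ is symmetric with spectrum in $[\lambda,\Lambda]$, $\lambda>0$. Moreover $M=I-\Omega A$ and $d=\Omega b$, where $\Omega=\diag(\omega_1,\dots,\omega_n)$ and $0<\omega_i\le2/(a_{ii}+\lambda)$.

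\medskip
Since $\lambda\le a_{ii}$, every choice with $0<\omega_ia_{ii}\le1$ is allowed. We put
\[
\kappa=\Lambda/\lambda,\qquad
\gamma_i=\omega_i(2-\omega_ia_{ii})\ge\lambda\omega_i^2,\qquad
\gamma=\min_i\gamma_i .
\]
For $\phi\in\Cx^{n^2}$ we denote the $i$-th block by $\phi(i)$ and the scalar function $i\mapsto\phi(i)_j$ by $\phi_j$. The matrices $W$, $L$, $G^o$ act on each $\phi_j$, whereas $A$ acts on each block. Errors are measured in the energy norm
\[
\|\phi\|^2=\sum_i\pi_i|\phi(i)|_A^2,\qquad |v|_A^2=v^*Av .
\]
This norm controls every node, because $|\phi(i)|_A\le\sqrt H\|\phi\|$. Also,
\begin{equation}\label{comp}
\sum_j\|\phi_j\|_\pi^2\le\|\phi\|^2/\lambda,\qquad
\sum_j\|(A\phi)_j\|_\pi^2\le\Lambda\|\phi\|^2 .
\end{equation}

We will bound the resolvent of the iteration on the unit circle, and for this we need three lemmas. For the deterministic walk on a cycle and $z=1$, the first one is the classical bound for triangular truncation \cite{kp}.

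\begin{lemma}\label{mult}
Let $W$ be stochastic and irreducible, let $|z|\le1$ and let $o$ be a node. Then $\|N\circ B^o\|_2\le2\ell\,\|N\|_2$ for every $N\in\Cx^{n\times n}$.
\end{lemma}
\begin{proof}
Write $B=B^o$. Given a set $S$ of nodes, let $\tau=\min(T_S,T_o)$ and $U_{is}=\Ex_i[z^\tau;Z_\tau=s]$. The columns of $U$ outside $S\cup\{o\}$ vanish, and so does row $o$ of $B$. Hence $UB$ has rank at most $|S|$. By the strong Markov property at $\tau$, the event $\{T_j\ge\tau\}$ contributes equally to $B_{ij}$ and to $(UB)_{ij}=\Ex_i[z^\tau B_{Z_\tau j}]$. Both integrands have modulus at most one, so
\begin{equation}\label{lowrank}
|B_{ij}-(UB)_{ij}|^2\le4\,\Pb_i(T_j<\tau)^2\le4\,\Pb_i(T_j<T_S).
\end{equation}

Fix unit vectors $\alpha,\beta\in\Cx^n$. Let $Y_{ij}=\bar\alpha_iB_{ij}\beta_j$, and let $s_1\ge\dots\ge s_n$ be the singular values of $Y$. For $k\ge0$ draw nodes $j_0,\dots,j_k$ from the distribution $(|\beta_j|^2)_j$, independently of each other and of the chain, and take $S=\{j_1,\dots,j_k\}$. Along a given trajectory, at most one of the $k+1$ draws is hit strictly before all the others. By symmetry, $T_{j_0}<T_S$ has probability at most $1/(k+1)$. Therefore some set $S$ with $|S|\le k$ satisfies
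\[
\sum_{i,j}|\alpha_i|^2|\beta_j|^2\,\Pb_i(T_j<T_S)\le\frac1{k+1}.
\]
By \eqref{lowrank}, $Y$ is within squared Frobenius distance $4/(k+1)$ of a matrix of rank at most $k$. The Eckart--Young theorem gives $\sum_{p>k}s_p^2\le4/(k+1)$.

Taking $k=2^m-1$ and using the Cauchy--Schwarz inequality, we get $\sum_{2^m\le p<2^{m+1}}s_p\le2$. At most $\ell$ such ranges cover $1,\dots,n$. Thus
\[
|\alpha^*(N\circ B)\beta|=|\operatorname{tr}(N^TY)|\le\|N\|_2\sum_ps_p\le2\ell\,\|N\|_2 .\qedhere
\]
\end{proof}

The second lemma selects a suitable node $o$ for each $z$.

\begin{lemma}\label{base}
Let Assumptions A1 and A2 hold, let $|z|=1$ and put $\eta_j=\cQ(F_{\cdot j})$. If $o$ is a node with the smallest $\eta_o$, then $|1-F_{jo}F_{oj}|\le4\sqrt{H\eta_j}$ for every $j$.
\end{lemma}
\begin{proof}
The function $LF_{\cdot j}$ is supported at $j$, so $\eta_j=\pi_j\re(1-\Ex_jz^{T_j^+})$. The claim is trivial for $j=o$. For $j\ne o$ let $c=h_{jo}+h_{oj}\le2H$ and
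\[
\alpha_j=\pi_jc\,\big(1-\Ex_j[z^{T_j^+};T_j^+<T_o]\big),\qquad
\varphi_j=\Ex_j[z^{T_o}\mid T_o<T_j^+].
\]
Define $\alpha_o,\varphi_o$ by exchanging $j$ and $o$, and put $\varphi=\varphi_j\varphi_o$. Then $|\varphi|\le1$, and $\re\alpha_j,\re\alpha_o\ge1$ by \eqref{kac}. Splitting at the time $\min(T_j^+,T_o)$ gives
\[
F_{jo}=\varphi_j/\alpha_j,\qquad
\pi_jc\,(1-\Ex_jz^{T_j^+})=\alpha_j-\varphi_jF_{oj},
\]
and the same identities with $j$ and $o$ exchanged. Since $\re(1-x)\ge\frac12|1-x|^2$ for $|x|\le1$, we obtain
\[
c\eta_j=\re(\alpha_j-\varphi/\alpha_o)\ge\re(1-\varphi/\alpha_o)\ge\tfrac12|1-\varphi/\alpha_o|^2 .
\]
Since $\re\alpha_j\ge1$ implies $|\alpha_j-1|^2\le|\alpha_j|^2-1$, we also have
\[
c\eta_o=\re(\alpha_o-\varphi/\alpha_j)\ge1-|\alpha_j|^{-1}
\ge\tfrac12\big(1-|\alpha_j|^{-2}\big)\ge\tfrac12|1-1/\alpha_j|^2 .
\]
Now $1-F_{jo}F_{oj}=(1-1/\alpha_j)+(1-\varphi/\alpha_o)/\alpha_j$. Its modulus is at most $\sqrt{2c\eta_o}+\sqrt{2c\eta_j}\le4\sqrt{H\eta_j}$.
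\end{proof}

The third lemma is a discrete form of the well-known Gearhart--Pr\"uss principle; see \cite{wei} for a quantitative version for semigroups.

\begin{lemma}\label{gp}
Let $\cS$ be an operator on a finite dimensional complex Hilbert space with $\|\cS\|\le1$. Suppose that $\|\phi\|\le R\|\phi-z\cS\phi\|$ for all $\phi$ and all $|z|=1$. Then $\rho(\cS)\le1-1/R$, and $\|\cS^{2m}\|\le\sqrt3R/m$ for every integer $m\ge1$.
\end{lemma}
\begin{proof}
For the first claim take an eigenvector with eigenvalue $\xi$ and choose $z$ with $z\xi=|\xi|$. For the second, take $\phi=\sum_{t=0}^{2m}c_tz^t\cS^tv$ with $c_t=\min(t,2m-t)$. Then $\phi-z\cS\phi=\sum_{t=1}^{2m}(c_t-c_{t-1})z^t\cS^tv$. Averaging the squared hypothesis over the unit circle gives
\[
\|\cS^{2m}v\|^2\sum_tc_t^2\le\sum_tc_t^2\|\cS^tv\|^2\le2mR^2\|v\|^2 ,
\]
and $\sum_tc_t^2=(2m^3+m)/3$.
\end{proof}

We can now prove the main result. No attempt is made to optimize the constants.

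\begin{theorem}\label{main}
Let Assumptions A1--A3 hold, and let $K$ be given by any of the following cases that applies:
\begin{itemize}
\item[(a)] $K=H\big(\frac1{\lambda\gamma}+\kappa^2\ell^2\big)$, with no further assumption;
\item[(b)] $K=\kappa H\ell$, if $\omega_i=1/(\pi_iH\Lambda\ell)$ for all $i$;
\item[(c)] $K=H\big(\frac1{\lambda\gamma}+\kappa\big)$, if $W$ is reversible and $\omega_ia_{ii}\le1$ for all $i$.
\end{itemize}
Then $\rho(\cT)\le1-1/(400K)$, the sequence $\|E^k\|$ is nonincreasing, and
\[
\|E^{k+m}\|\le\tfrac12\|E^k\|\qquad\text{for all }k\ge0\text{ and }m\ge3100K .
\]
\end{theorem}
\begin{proof}
Let $\cS=\cM(W\otimes I)$. Fix $|z|=1$ and $\phi\in\Cx^{n^2}$, and put
\[
f=\phi-z\cS\phi,\qquad \cD=\|\phi\|^2-\|\cS\phi\|^2 .
\]
Note that $\cD=\|\phi\|^2-\|\phi-f\|^2\le2\|\phi\|\|f\|$. The main task is to show that
\begin{equation}\label{goal}
\|\phi\|\le13\sqrt{K\cD}+24K\|f\| .
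\end{equation}

\emph{Energy balance.} We have $\widehat M_jv=v-\omega_j(Av)_j\one_j$, and therefore $|\widehat M_jv|_A^2=|v|_A^2-\gamma_j|(Av)_j|^2$. Define the local residuals $r_j=z\big(A(W\phi)(j)\big)_j$. Then
\begin{equation}\label{eq}
L\phi_j=f_j-\omega_jr_j\one_j ,
\end{equation}
and $\cD=\cD_1+\cD_2$, where
\[
\cD_1=\|\phi\|^2-\|W\phi\|^2=\sum_{i,s}\pi_iw_{is}|\phi(s)-(W\phi)(i)|_A^2,\qquad
\cD_2=\sum_j\pi_j\gamma_j|r_j|^2 .
\]
These formulas show that $\cM$ and $W\otimes I$ have norm at most one, and that
\begin{equation}\label{diss}
\sum_j\big(\|\phi_j\|_\pi^2-\|W\phi_j\|_\pi^2\big)\le\cD_1/\lambda,\qquad
|r|^2\le H\cD/\gamma .
\end{equation}
Let $\hat r_j=(A\phi(j))_j$. Then $\hat r_j=(1-\omega_ja_{jj})r_j+(Af(j))_j$. Since $|1-\omega_ja_{jj}|\le1$ and $\pi_j\ge1/H$,
\begin{equation}\label{rhat}
|\hat r|\le|r|+\sqrt{H\Lambda}\,\|f\| .
\end{equation}

\emph{Reduction to one node.} Let $o$ be any node, and put
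\[
y=\phi(o),\quad v_j=\phi_j(j),\quad \theta_j=1-F_{jo}F_{oj},\quad
p_j=\theta_jy_j,\quad q_j=F_{jo}(Ay)_j .
\]
As $|y_j|\le|p_j|+|F_{jo}||y_j|$, we have $|y|_A^2\le\sum_j|y_j||(Ay)_j|\le|p||Ay|+|y||q|$. Hence
\begin{equation}\label{y}
|y|_A\le\sqrt\Lambda\,|p|+|q|/\sqrt\lambda .
\end{equation}
Put $u_j=G^o_{jj}\omega_jr_j$. We apply \eqref{rep} to $\phi_j$, first with the node $o$ and then with the node $j$. By \eqref{green}, \eqref{eq} and $G^j\one_j=0$,
\begin{align}
\phi_j(i)&=F_{io}y_j-B^o_{ij}u_j+(G^of_j)(i),\label{r1}\\
\phi_j(i)&=F_{ij}v_j+(G^jf_j)(i).\label{r2}
\end{align}
Multiplying \eqref{r1} by $a_{ij}$ and summing over $j$ gives
\[
q_i=\hat r_i+\big((A\circ B^o)u\big)_i-\big(G^o(Af)_i\big)(i).
\]
We bound the first term by \eqref{rhat}, the second by Lemma~\ref{mult}, and the third by \eqref{green} and \eqref{comp}. This yields
\begin{equation}\label{q}
|q|\le|r|+2\ell\Lambda|u|+3H\sqrt\Lambda\,\|f\| .
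\end{equation}
For $j\ne o$, equation \eqref{r1} at $i=j$ and equation \eqref{r2} at $i=o$ read
\[
v_j=F_{jo}y_j-u_j+(G^of_j)(j),\qquad y_j=F_{oj}v_j+(G^jf_j)(o).
\]
Eliminating $v_j$ or $y_j$, respectively, and using \eqref{green}, we get
\begin{equation}\label{pu}
|p_j|\le|u_j|+4H\|f_j\|_\pi,\qquad |u_j|\le|\theta_j||v_j|+4H\|f_j\|_\pi .
\end{equation}
Both inequalities also hold for $j=o$, since $p_o=u_o=0$. Finally, \eqref{r1} and \eqref{green} give $|\phi(i)|_A\le|y|_A+\sqrt\Lambda|u|+2H\|f\|$ for every $i$. We combine this with \eqref{y}, \eqref{q}, the first inequality in \eqref{pu} and \eqref{comp}. Since $2\sqrt\Lambda\le\ell\Lambda/\sqrt\lambda$, the result is
\begin{equation}\label{master}
\|\phi\|\le\frac{|r|+3\ell\Lambda|u|}{\sqrt\lambda}+9H\sqrt\kappa\,\|f\| .
\end{equation}

\emph{Case (a).} Choose $o$ as in Lemma~\ref{base}. The function $G^jf_j$ vanishes at $j$, and $LG^jf_j=f_j$ elsewhere. So $\cQ(G^jf_j)=\re\langle G^jf_j,f_j\rangle_\pi\le2H\|f_j\|_\pi^2$. By \eqref{r2} and the triangle inequality for $\cQ^{1/2}$,
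\[
\sqrt{\eta_j}\,|v_j|\le\cQ(\phi_j)^{1/2}+\sqrt{2H}\,\|f_j\|_\pi .
\]
Lemma~\ref{base} and \eqref{pu} now give $|u_j|\le4\sqrt{H\cQ(\phi_j)}+10H\|f_j\|_\pi$. From \eqref{Q}, \eqref{eq}, \eqref{diss} and $\lambda\omega_j^2\le\gamma_j$ we have
\[
\sum_j\cQ(\phi_j)\le\frac{\cD_1}{2\lambda}+\sum_j\pi_j\omega_j^2|r_j|^2+\sum_j\|f_j\|_\pi^2
\le\frac{\cD+\|f\|^2}\lambda .
\]
Thus $|u|\le(4\sqrt{H\cD}+14H\|f\|)/\sqrt\lambda$. With \eqref{diss}, inequality \eqref{master} becomes
\[
\|\phi\|\le\Big(\frac1{\sqrt{\lambda\gamma}}+12\kappa\ell\Big)\sqrt{H\cD}
+\big(42\kappa\ell+9\sqrt\kappa\big)H\|f\| .
\]
This implies \eqref{goal}, because $\kappa\ge1$ and $\ell\ge2$.

\emph{Case (b).} By \eqref{kac}, $\omega_i\le1/(2\Lambda)$. So this choice always satisfies the restriction in Assumption A3, and $\pi_i\gamma_i\ge\pi_i\omega_i=1/(H\Lambda\ell)$. Hence $|r|^2\le H\Lambda\ell\,\cD$. By \eqref{green}, $|u_j|\le2H\pi_j\omega_j|r_j|=2|r_j|/(\Lambda\ell)$. Then \eqref{master} gives $\|\phi\|\le7\sqrt{K\cD}+9H\sqrt\kappa\|f\|$, which implies \eqref{goal}.

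\emph{Case (c).} Now $W$ is self-adjoint for $\langle\cdot,\cdot\rangle_\pi$. Let $\tilde L,\tilde F,\tilde G^o$ be the matrices $L,F,G^o$ with $z$ replaced by $\re z$. Then $\tilde G^o$ is self-adjoint, and $\langle\psi,\tilde L\psi'\rangle_\pi$ is a Hermitian form whose quadratic form is $\cQ\ge0$. For $g=\tilde G^o\one_i/\pi_i$, identity \eqref{rep} gives
\[
\langle g,\tilde L\psi\rangle_\pi=\psi(i)-\tilde F_{io}\psi(o).
\]
In particular $\cQ(g)=g(i)\le2H$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{dir}
|\psi(i)-\tilde F_{io}\psi(o)|^2\le2H\cQ(\psi)\qquad\text{for all }\psi,\ i,\ o .
\end{equation}
Put $\Delta^2=H\sum_{i,s}\pi_iw_{is}|\phi(i)-z\phi(s)|_A^2$. We apply \eqref{dir} to the functions $\phi_j$, $(A\phi)_j$ and $(A^{1/2}\phi)_j$ and sum over $j$. By \eqref{Q},
\begin{gather*}
\sum_j|v_j-\tilde F_{jo}y_j|^2\le\Delta^2/\lambda,\qquad
\sum_j|y_j-\tilde F_{oj}v_j|^2\le\Delta^2/\lambda,\\
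\sum_j|\hat r_j-\tilde F_{jo}(Ay)_j|^2\le\Lambda\Delta^2,\qquad
|\phi(i)-\tilde F_{io}y|_A\le\Delta .
\end{gather*}
Inequality \eqref{y} used only $|F_{ij}|\le1$, so it remains true when $p$ and $q$ are defined with $\tilde F$. In that case $p_j=(y_j-\tilde F_{oj}v_j)+\tilde F_{oj}(v_j-\tilde F_{jo}y_j)$. Hence $|p|\le2\Delta/\sqrt\lambda$ and $|q|\le|\hat r|+\sqrt\Lambda\Delta$, and
\[
\|\phi\|\le|y|_A+\Delta\le4\sqrt\kappa\,\Delta+|\hat r|/\sqrt\lambda .
\]
By \eqref{Q}, $\Delta^2=H(\cD_1+\|L\phi\|^2)$. By \eqref{eq} and $\omega_j^2a_{jj}\le\omega_j\le\gamma_j$, we have $\|L\phi\|^2\le2\cD_2+2\|f\|^2$. So $\Delta^2\le2H(\cD+\|f\|^2)$. Together with \eqref{diss} and \eqref{rhat} this gives $\|\phi\|\le7\sqrt{K\cD}+7K\|f\|$, and \eqref{goal} follows.

\emph{Conclusion.} Since $\cD\le2\|\phi\|\|f\|$, we have $13\sqrt{K\cD}\le\frac12\|\phi\|+169K\|f\|$. Thus \eqref{goal} gives $\|\phi\|\le386K\|f\|$, and Lemma~\ref{gp} applies with $R=386K$. The matrices $\cT$ and $\cS$ have the same spectrum, $\|\cT\|\le1$, and $\cT^{2m+1}=(W\otimes I)\cS^{2m}\cM$. For $m=\lceil4R\rceil$ we get $\|\cT^{2m+1}\|\le\frac12$ and $2m+1\le3100K$.
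\end{proof}

Two special cases involve no parameters at all.

\begin{cor}\label{cor}
Let Assumptions A1 and A2 hold.
\begin{itemize}
\item[(i)] Let $A$ be symmetric positive definite with diagonal $D$, let $M=I-D^{-1}A$, and let $\kappa$ be the condition number of $D^{-1/2}AD^{-1/2}$. The conclusions of Theorem~\ref{main} hold with $K=2\kappa^2H\ell^2$, and with $K=2\kappa H$ if $W$ is reversible.
\item[(ii)] Let $M$ be symmetric with $\rho(M)=\mu<1$. The conclusions hold, in the energy norm of $I-M$, with $K=5H\ell^2/(1-\mu)^2$.
\end{itemize}
\end{cor}
\begin{proof}
In (i) we may assume $D=I$ by Remark~\ref{scale}, since this scaling preserves the energy norm. Then $\gamma=1$ and $\Lambda\ge1$, so $1/(\lambda\gamma)\le\kappa$. For (ii) apply case (a) to the matrix $I-M$ with $\Omega=I$, $\lambda=1-\mu$ and $\Lambda=1+\mu$. Here $\gamma\ge1-\mu$.
\end{proof}

\section{Time-varying Network}
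We return to the hypothesis $\|M\|_\infty<1$ of \cite{dfix}, with no symmetry assumption. Step 2 may now use a different row stochastic matrix $W^k=[w_{ij}^k]$ at each iteration. Componentwise, the error satisfies
\begin{equation}\label{err}
e_{ij}^{k+1}=w_{ij}^kM_je_j^k+\sum_{s\ne j}w_{is}^ke_{sj}^k .
\end{equation}

\begin{definition}
Let $h_{ij}^0=0$ and $h_{ij}^{k+1}=1+\sum_{s\ne j}w_{is}^kh_{sj}^k$. The \emph{maximal hitting time of the sequence} $\{W^k\}$ is $H=\sup_{i,j,k}h_{ij}^k$.
\end{definition}

Thus $h_{ij}^k=\Ex_i\min(T_j^+,k)$ for the walk that uses $W^{k-1},\dots,W^0$ in this order. For a fixed network we recover Definition 1. Suppose, as in the time-varying setting of \cite{dfix}, that all products $W^{k+\bar m-1}\cdots W^k$ are positive and that the positive weights are at least $w_{\min}$. Then the argument of Remark~\ref{Hbound} gives $H\le\bar mw_{\min}^{-\bar m}$.

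The proof below weights the maximum norm with hitting times, a device known from Markov decision problems \cite{tseng}.

\begin{theorem}\label{tv}
Let $\{W^k\}$ be row stochastic matrices with $H<\infty$, and let $\|M\|_\infty\le\mu$ with $0<\mu<1$. Then for every $k$
\[
\|E^k\|_\infty\le\frac1\mu\Big(1-\frac{1-\mu}H\Big)^k\|E^0\|_\infty .
\]
\end{theorem}
\begin{proof}
Let $c_k$ be the right-hand side, and let $V_{ij}^k=\mu+(1-\mu)h_{ij}^k/H\le1$. We show by induction that $|e_{ij}^k|\le c_kV_{ij}^k$ for all $i,j$. This holds for $k=0$, since $V_{ij}^0=\mu$. If it holds for $k$, then $|M_je_j^k|\le\mu c_k$, and \eqref{err} gives
\[
|e_{ij}^{k+1}|\le c_k\Big(w_{ij}^k\mu+\sum_{s\ne j}w_{is}^kV_{sj}^k\Big)
=c_k\Big(V_{ij}^{k+1}-\frac{1-\mu}H\Big)\le c_{k+1}V_{ij}^{k+1}.\qedhere
\]
\end{proof}

By Remark~\ref{scale} the same result holds in any weighted maximum norm. It therefore covers every $M$ whose matrix of absolute values has spectral radius less than one.

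\section{Worst-case examples}
We now bound $\rho(\cT)$ from below. If $\|\cT^m\|\le\frac12$ in some operator norm, then $m(1-\rho(\cT))\ge\frac12$. These bounds therefore limit the halving time in every norm.

\subsection{Arbitrary fixed network}

\begin{prop}\label{any}
Let Assumptions A1 and A2 hold and let $0<\mu<1$. There is a symmetric matrix $M$ with zero diagonal and $\|M\|_\infty=\rho(M)=\mu$ for which $\rho(\cT)\ge\mu^{2/H}$.
\end{prop}
\begin{proof}
Since $h_{ii}\le h_{ij}+h_{ji}$, there are nodes $i\ne j$ with $c=h_{ij}+h_{ji}\ge H$. Let $M=\mu(\one_i\one_j^T+\one_j\one_i^T)$ and $\xi=\mu^{2/c}$. As $\mu^2\xi^{-c}=1$, there are $c_i,c_j>0$ with $c_i=\mu c_j\xi^{-h_{ij}}$ and $c_j=\mu c_i\xi^{-h_{ji}}$.

Define $E$ by $e_{si}=c_i\xi^{-h_{si}}$ and $e_{sj}=c_j\xi^{-h_{sj}}$ for every node $s$, with all other components zero. Then $M_je_j=c_j$. By \eqref{err}, Jensen's inequality and $h_{sj}=1+\sum_{p\ne j}w_{sp}h_{pj}$,
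\[
(\cT E)_{sj}=c_j\Big(w_{sj}+\sum_{p\ne j}w_{sp}\xi^{-h_{pj}}\Big)\ge c_j\xi^{1-h_{sj}}=\xi e_{sj}.
\]
The same holds for component $i$. So $\cT E\ge\xi E$ entrywise, with $\cT\ge0$ and $0\ne E\ge0$. Hence $\rho(\cT)\ge\xi\ge\mu^{2/H}$.
\end{proof}

Together with Theorem~\ref{tv}, this shows that on every fixed network
\[
\mu^{2/H}\le\max_{\|M\|_\infty\le\mu}\rho(\cT)\le1-\frac{1-\mu}H .
\]
Moreover, the matrix $M$ in the proof is the Jacobi matrix of $A=I-M$, whose condition number is $\kappa=(1+\mu)/(1-\mu)$. It satisfies
\[
1-\rho(\cT)\le\frac{2\ln(1/\mu)}H\le\frac4{(\kappa-1)H}.
\]
So for $\kappa\ge2$ the order $\kappa H$ in Corollary~\ref{cor}(i) is attained on every reversible network.

\subsection{Directed cycle}
Let the nodes be the residues modulo $n$, with $w_{jj}=1-\varepsilon$ and $w_{j,j+1}=\varepsilon$, where $0<\varepsilon\le\frac12$. Then $\pi$ is uniform and $H=(n-1)/\varepsilon$. Our example is a circulant matrix, in the spirit of the Toeplitz examples for SOR in \cite{oswald}.

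\begin{prop}\label{cycle}
There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$ be a multiple of $4$ and let $2\le\kappa\le\sqrt n$. There is a real symmetric matrix $A$, with extreme eigenvalues $1/\kappa$ and $1$ and constant diagonal $a\le3/\kappa$, such that DFIX with $M=I-\omega A$ on the above cycle satisfies
\[
1-\rho(\cT)\le\frac C{\kappa H\ell}\quad\text{for all }\omega>0,\qquad
1-\rho(\cT)\le\frac C{\kappa^2H\ell^2}\quad\text{for }\omega\ge\frac{\varepsilon\kappa}3 .
\]
\end{prop}
\begin{proof}
Put $\lambda=1/\kappa$, $m=\lfloor\sqrt n\rfloor$, $\zeta=e^{2\pi\mathrm i/n}$ and $\chi_k=(\zeta^{-kj})_j$. We may assume $m\le n/8$. Define $A\chi_k=\lambda_k\chi_k$, where $\lambda_k=1$ if $k\equiv\pm(n/4+p)$ for some $1\le p\le m$, and $\lambda_k=\lambda$ otherwise. Then $A$ is a real symmetric circulant, and $a=\frac1n\sum_k\lambda_k\le\lambda+2m/n\le3\lambda$. Write $\beta_k=\lambda_{n/4+k}$ for $0\le k<n$. Thus $\beta_k=1$ for $1\le k\le m$ and for $n/2-m\le k<n/2$, and $\beta_k=\lambda$ otherwise.

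Consider the linearly independent block vectors $\Phi_k(j)=\zeta^{kj}\chi_{n/4+k}$. We have $W\Phi_k=\nu_k\Phi_k$ with $\nu_k=1-\varepsilon+\varepsilon\zeta^k$. Also $(A\Phi_k(j))_j=\beta_k\zeta^{-jn/4}$ and $\frac1n\sum_p\Phi_p(j)=\zeta^{-jn/4}\one_j$. Hence
\[
\cS\Phi_k=\nu_k\Big(\Phi_k-\frac{\omega\beta_k}n\sum_p\Phi_p\Big).
\]
So a number $\xi\notin\{\nu_k\}$ is an eigenvalue of $\cS$, with eigenvector $\sum_k\Phi_k/(\xi-\nu_k)$, whenever $1+\frac\omega n\sum_k\beta_k\nu_k/(\xi-\nu_k)=0$. With $\xi=1-\varepsilon s/n$ and $t=\varepsilon/\omega$, this equation reads
\begin{equation}\label{secular}
\frac\lambda s=g(s),\qquad
g(s)=t+\frac1n\sum_{k=1}^{n-1}\frac{\beta_k\nu_k}{1-\zeta^k-s/n}.
\end{equation}

We have $\nu_k/(1-\zeta^k)=\frac12-\varepsilon+\frac{\mathrm i}2\cot(\pi k/n)$. The cotangents sum to zero, and they are positive wherever $\beta_k=1$. Therefore
\[
t\le\re g(0)\le t+\tfrac32\lambda,\qquad
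\Gamma:=\im g(0)\ge\frac{1-\lambda}{2n}\sum_{k=1}^m\cot\frac{\pi k}n\ge\frac{\ln m}{14}.
\]
Choose $n_0$ so that the last bound is at least $2$. Since $|1-\zeta^k|\ge4|k|/n$ for $|k|\le n/2$, for $|s|\le1$ we have
\[
|g(s)-g(0)|\le2\sum_{k\ge1}\frac{|s|}{12k^2}\le|s| .
\]
Thus $|g(s)|\ge|g(0)|/2\ge1$ on the disc $|s|\le\lambda$, and $s\mapsto\lambda/g(s)$ maps this disc continuously into itself. By Brouwer's theorem it has a fixed point $s$. This point is nonzero and solves \eqref{secular}, and the corresponding $\xi$ differs from every $\nu_k$. Since $\varepsilon/n\le1/H$,
\[
1-\rho(\cT)\le1-\re\xi=\frac\varepsilon n\cdot\frac{\lambda\re g(s)}{|g(s)|^2}
\le\frac1H\cdot\frac{4\lambda(t+3\lambda)}{t^2+\Gamma^2}.
\]
The last fraction is at most $5\lambda/\Gamma$ for all $t>0$, and at most $24\lambda^2/\Gamma^2$ for $t\le3\lambda$. Finally, $\Gamma$ is at least a positive absolute constant times $\ell$.
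\end{proof}

The first inequality shows that the order in Theorem~\ref{main}(b) is attained, and that no common relaxation parameter does better on this example. The second applies to the Jacobi choice $\omega=1/a\ge\kappa/3$, so the order $\kappa^2H\ell^2$ in Corollary~\ref{cor}(i) is attained. It also applies to $\omega=1$ and $\varepsilon=1/\kappa$. In that case $M$ is symmetric with $\rho(M)=1-1/\kappa$, so the order in Corollary~\ref{cor}(ii) is attained as well.

\section{Conclusions}
The worst-case speed of DFIX is determined by the maximal hitting time of the network. For $\|M\|_\infty\le\mu<1$ the convergence factor is at most $1-(1-\mu)/H$, which is of the optimal order on every fixed network as $\mu\to1$. For symmetric positive definite systems on fixed networks, the Jacobi version needs $O(\kappa H)$ iterations per halving with reversible weights and $O(\kappa^2H\log^2n)$ in general. Tuned relaxation reduces the latter to $O(\kappa H\log n)$. The examples of Section 5 show that none of these three general bounds can be lowered by more than a constant factor. The proof of Theorem~\ref{main} relies on the network being fixed, and it gives no rate for positive definite systems on time-varying networks.

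\end{document}
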